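# The Exact Tradeoff Between Running Time and Breakdown for Large Dimensional Estimators of Scatter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study affine equivariant estimation of an $N\times N$ covariance matrix from $n$ samples, with $N/n\to c$, when a fraction $\varepsilon<1/2$ of the samples are arbitrary deterministic outliers and the others are Gaussian. We ask how many eigenvalues of the estimate the outliers can send to zero or infinity. For every integer $p\ge4$, we construct an estimator running in time $\exp(n^{(p-4)/(p-2)}\,\mathrm{polylog}\,n)$ for which this number is at most

$$n\,\min(c,\varepsilon)^{1+\lfloor p/2\rfloor}\max(c,\varepsilon)^{\lceil p/2\rceil}+o(n).$$

We prove a low-degree lower bound that matches both the constant and the time exponent. In that model of computation, optimal robustness is therefore an explicit staircase, with jumps at the time exponents $1/3,1/2,3/5,2/3,\dots$ On the first step, a quasi-polynomial estimator loses at most $(c\varepsilon)^2$ times as many eigenvalues as the sample covariance matrix. This loss is cubic in small $\varepsilon$, whereas the loss of Maronna's M-estimators is at least linear.

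## I. Introduction

Robust estimation of scatter has long faced a choice between tractability and resistance to outliers. The M-estimators of Maronna [1] are easy to compute, but their breakdown point decays with the dimension. Estimators of high breakdown point exist [2], but they are defined by nonconvex problems.

Morales-Jimenez, Couillet and McKay [3] described the effect of deterministic outliers on M-estimators when $N$ and $n$ are proportional; regularized versions are treated in [4]. They found that isolated outliers are weighted according to their Mahalanobis norm, and that a few aligned outliers already weaken this mechanism. This raises the question of how much better any computable estimator can do in their model.

Recent work suggests that some damage is unavoidable. With a constant fraction of outliers, statistical query and low-degree bounds indicate that controlling *all* eigenvalues efficiently takes about $N^2$ samples [5], [6]. Nearly matching algorithms appear in [7], and subexponential algorithms for the related sparse vector problem in [8]. When $n\asymp N$, the relevant quantity is thus the *fraction* of eigenvalues that break down. The closest sharp result concerns subspace recovery. Under general position assumptions, Tyler's estimator recovers a subspace whose relative codimension exceeds $\varepsilon$, and going further is hard for worst-case inliers [9], [10].

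We determine the optimal fraction for Gaussian inliers, at every subexponential time exponent apart from the jump points. The reason for the staircase is that time $\exp(n^\delta)$ suffices to check exactly $\lfloor 2+2/(1-\delta)\rfloor$ resolvent moments of the outliers. Outliers that violate one of these moments can be removed. Outliers that satisfy all of them can be hidden, and their worst effect solves a classical moment problem.

Several tools are borrowed. Iterative filtering comes from [11], and cycles in a Gram matrix are used as sum-of-squares certificates in [7]. We use the Kikuchi matrices of [12], a matrix version of the degree reweighting of [13], and the reweighting of pseudo-expectations of [14]. Christoffel functions, which appear in Lemma 2, are related to moment-based filters for halfspace learning in [15].

Section II sets up the problem and Section III states the main result. Sections IV and V treat detectable and undetectable outliers, and Section VI concludes. Proofs are in the appendices.

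*Notations:* $(\cdot)^\dagger$ is the Hermitian transpose, $\|\cdot\|$ the spectral or Euclidean norm, and $\|\cdot\|_F$ the Frobenius norm. We write $D_\xi=\operatorname{diag}(\xi)$, $Y_S$ for a set of columns, and $P_{RR}$ for a principal submatrix. Gaussian variables are circular complex. Constants $K,\gamma>0$ depend only on $c,\varepsilon,p$, and $K$ may change from line to line.

## II. System Model and Motivation

The columns of $Y\in\mathbb C^{N\times n}$ are split into two unknown sets $\mathcal I$ and $\mathcal O$, of sizes $m$ and $k$. The legitimate samples, indexed by $\mathcal I$, are independent $\mathcal{CN}(0,C)$ vectors with $C\succ0$. The outliers $A=Y_{\mathcal O}$ are deterministic and arbitrary. Unlike in [3], no bound is placed on $A$ or $C$.

**Assumption 1.** $N/n\to c$ and $k/n\to\varepsilon$, with $0<\varepsilon<1/2$ and $0<c<1-\varepsilon$.

Set $c_-=\min(c,\varepsilon)$, $c_+=\max(c,\varepsilon)$ and $\beta=(1-c)(1-\varepsilon)$.

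An estimator $\hat C\succeq0$ is *affine equivariant* if $\hat C(MY)=M\hat C(Y)M^\dagger$ for all invertible $M$. Its *breakdown fraction* is

$$\mathrm B(\hat C)=\lim_{L\to\infty}\limsup_n\ \sup_{C,\mathcal O,A}\ \frac1N\,\mathbb E\,\#\{i:\lambda_i(C^{-1}\hat C)\notin[1/L,L]\}.$$

We call $\hat C$ *regular* if it is affine equivariant and the same limit vanishes on outlier-free data. By equivariance we take $C=I$ from now on.

The sample covariance matrix (SCM) $S_n=YY^\dagger/n$ has $\mathrm B=c_-/c$. Maronna's estimator solves

$$\hat C=\frac1n\sum_i u(d_i)\,y_iy_i^\dagger,\qquad d_i=\frac1Ny_i^\dagger\hat C^{-1}y_i,$$

where $\phi(x)=xu(x)$ increases to $\phi_\infty\in(1,1/c)$. If an outlier is repeated $M=\lfloor1/(c\phi_\infty)\rfloor+1$ times, this equation forces $M(N/n)\phi(d_i)\le1$. So $d_i$ stays bounded however large the outlier is. Placing such groups in orthogonal directions gives $\mathrm B\ge\varepsilon/2$.

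Let $q=\min(N,k)$. The *outlier spectrum* is the empirical law of the $q$ largest eigenvalues of $T=AA^\dagger/n$, viewed on the compact space $[0,\infty]$. If the outliers were legitimate samples, it would converge to the Marchenko–Pastur law $\nu_G$ of mean $c_+$ and variance $c\varepsilon$.

**Definition 1.** A probability law $\nu$ on $[0,\infty]$ is *Gaussian to order $p$* if

$$\int\frac{d\nu(\lambda)}{(\lambda+\beta)^j}=\int\frac{d\nu_G(\lambda)}{(\lambda+\beta)^j},\qquad j=1,\dots,p.$$

Every affine invariant statistic is a function of the hat matrix $P=Y^\dagger(YY^\dagger)^{-1}Y$. Let $\mathbb P_0$ be the law of outlier-free data. For another law $\mathbb P_1$, define

$$\mathrm{Adv}_D=\sup_f\frac{|\mathbb E_1f(P)-\mathbb E_0f(P)|}{\sqrt{\operatorname{Var}_0f(P)}},$$

over polynomials $f$ of degree at most $D$ in the entries of $P$. In the low-degree model [16], degree $D$ stands for running time $e^{D}$, up to logarithmic factors in the exponent.

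A *polynomial estimator of degree $D$* has the form $\hat C=\frac1nY\,\Omega(P)\,Y^\dagger$, where the entries of $\Omega$ are polynomials of degree at most $D$. We also require it to be bounded on clean data: for some $K_0$, $\limsup_n\mathbb E_0\lambda_{\max}(S_n^{-1}\hat C)^j\le K_0^j$ for all $j$.

## III. Main Result

Define

$$\delta_p=\frac{p-4}{p-2},\qquad \mathrm B_p=\frac1c\,c_-^{\,1+\lfloor p/2\rfloor}\,c_+^{\,\lceil p/2\rceil}.$$

**Theorem 1 (Time versus breakdown).** Let Assumption 1 hold and fix an integer $p\ge4$.

1. There is a regular estimator, computable in time $\exp(O(n^{\delta_p}\log^5n))$ without knowledge of $k$, with $\mathrm B(\hat C)\le\mathrm B_p$.
2. There is a mixture $\mathbb P_1$ of deterministic outlier configurations such that $\mathrm{Adv}_D\to0$ whenever $D=o(n^{\delta_{p+1}})$. Any regular estimator with $\mathrm B(\hat C)<\mathrm B_p$ yields, after one generalized eigenvalue computation, a test $\varphi(P)\in[0,1]$ with $\liminf_n(\mathbb E_1\varphi-\mathbb E_0\varphi)>0$.
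3. Every regular polynomial estimator of degree $o(n^{\delta_{p+1}})$ has $\mathrm B(\hat C)\ge\mathrm B_p$.

In the low-degree model, the optimal breakdown fraction in time $\exp(n^\delta)$ is thus $\mathrm B_p$ for all $\delta\in(\delta_p,\delta_{p+1})$.

| Time exponent $\delta$ | Moments checked | Broken eigenvalues |
|---|---|---|
| $(0,\,1/3)$ | 4 | $c_-^3c_+^2\,n$ |
| $(1/3,\,1/2)$ | 5 | $c_-^3c_+^3\,n$ |
| $(1/2,\,3/5)$ | 6 | $c_-^4c_+^3\,n$ |
| $(3/5,\,2/3)$ | 7 | $c_-^4c_+^4\,n$ |

**Remark 1 (Status of the lower bound).** All three statements are unconditional. Deducing from the second that *no algorithm* of the given running time beats $\mathrm B_p$ requires the low-degree hypothesis for the pair $(\mathbb P_0,\mathbb P_1)$. That hypothesis is unproved, and it fails for some other problems, including one on subspace recovery [17].

**Remark 2 (Relation to previous results).** The formula at $p=0$ is the breakdown fraction of the SCM. At $p=1$ it gives $\mathrm B_1=\varepsilon$, the threshold of [9], [10]. For the values $c=.2$ and $\varepsilon=.05$ used in [3], the SCM loses 25% of its eigenvalues and Maronna's estimators at least 2.5%, while $\mathrm B_4=0.0025\%$.

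## IV. Detectable Outliers Scenario

An M-estimator inspects the Mahalanobis distance of each sample. Our estimator also inspects how this distance reacts when other samples are down-weighted.

For a set $S$ of samples, let $P$ be the hat matrix of $Y_S$. For $\xi\in\{0,1\}^S$, let $\xi\setminus i$ be $\xi$ with its $i$-th entry set to zero. Define polynomials $h_{i,j}$ by

$$y_i^\dagger\big(Y_S(I-tD_{\xi\setminus i})Y_S^\dagger\big)^{-1}y_i=\sum_{j\ge0}h_{i,j}(\xi)\,t^j,\qquad h_{i,j}(\xi)=\big[P(D_{\xi\setminus i}P)^j\big]_{ii}.$$

We look for a subset $\xi$ to which the samples react differently, using a semidefinite relaxation. A *pseudo-expectation of degree $D$* is a real linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $D$, modulo $\xi_i^2=\xi_i$, such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f^2\ge0$ whenever $\deg f\le D/2$. It extends linearly to complex polynomials.

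Set $\ell=\lceil n^{\delta_p}\log^4n\rceil$ and $\eta=1/\log\log n$. Start from $S=\{1,\dots,n\}$ and repeat the following steps.

1. Over pseudo-expectations of degree $8p\ell$, maximize $\sum_{i,i'\in S}\operatorname{dist}(i,i')^2$ to additive accuracy one, where
$$\operatorname{dist}(i,i')^2=\sum_{j<p}\tilde{\mathbb E}\,(h_{i,j}-h_{i',j})^2.$$
2. If the value is at most $\eta n^2$, return $\hat C=Y_SY_S^\dagger/|S|$.
3. Otherwise delete every $i$ with $\operatorname{median}_{i'\in S}\operatorname{dist}(i,i')>\eta$.

If a round deletes nothing or makes $Y_S$ rank deficient, return the SCM. The procedure is affine equivariant, and it solves at most $n$ semidefinite programs of size $n^{O(\ell)}$.

**Theorem 2 (What survives the filter).** On events whose probability tends to one, uniformly in the outliers, the following hold.

1. The final set $S$ contains all but $o(n)$ legitimate samples. This also holds when $k=0$.
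2. Regard $Y_S$ as a dataset of size $|S|$. Along any subsequence on which its outlier fraction has a positive limit and its outlier spectrum converges, the limiting spectrum is Gaussian to order $p$, for the limiting ratios of $Y_S$.

## V. Undetectable Outliers Scenario

Conversely, the $p$ equations of Definition 1 are the only constraints on the limiting outlier spectrum that can be enforced below the next threshold.

**Theorem 3 (What can be hidden).** Let $p\ge4$ and let $\nu$ be Gaussian to order $p$. There are deterministic matrices $A_n$, with outlier spectrum converging to $\nu$, that have the following property. Under $\mathbb P_1$, place the outliers $A_nV$ at a uniformly random set $\mathcal O$, where $V$ is Haar unitary and $(V,\mathcal O)$ is independent of the legitimate data. Then $\mathrm{Adv}_D\to0$ whenever $D=o(n^{\delta_{p+1}})$.

For example, $\nu$ may be the Gauss quadrature of $\nu_G$ in the variable $1/(\lambda+\beta)$. For $p=4$ it has three finite atoms, and the construction then satisfies the boundedness assumption of [3]. So even bounded outliers with a spectrum very different from $\nu_G$ escape all tests of degree $o(n^{1/3})$. For Theorem 1 we use instead the law with the largest atom at infinity.

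## VI. Discussion and Concluding Remarks

The Mahalanobis criterion of [3] is the first member of a hierarchy of tests on the outliers. The first four members cost at most quasi-polynomial time. Each later one has its own time exponent, and multiplies the number of broken eigenvalues alternately by $c_+$ and $c_-$. In the low-degree model, the outlier-free oracle cannot be matched in time $\exp(n^\delta)$ for any $\delta<1$.

The filter is meant to locate this boundary and is not a practical algorithm. We do not know whether the first step can be reached in polynomial time. We also leave open the exact constants for estimators that are not affine equivariant, and for outliers that depend on the legitimate samples.

## Appendix A. Proof of Theorem 1

We first collect three results used throughout, and then deduce Theorem 1 from Theorems 2 and 3.

### A. Concentration

Let $X=Y_{\mathcal I}$. Call $S$ *large* if it misses at most $\gamma n$ legitimate samples. Take $\gamma$ small, with $m-k>3\gamma n$. The limits of extreme singular values, Gaussian concentration and a union bound show that, with probability at least $1-e^{-\gamma n}$,

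$$\|X\|\le3\sqrt n,\qquad s_{\min}(X_{S\cap\mathcal I})\ge\gamma\sqrt n\quad\text{for all large }S.\tag{1}$$

Two hat matrices satisfy $\|P-P'\|_F^2=2\|(I-P')P\|_F^2$ and

$$(I-P')P=(I-P')(Y-Y')^\dagger(YY^\dagger)^{-1}Y.$$

Hence, on (1), the hat matrix of a large set is a $K/\sqrt n$-Lipschitz function of $X$ in Frobenius norm, whatever the outliers. By Lipschitz extension we obtain:

**(L)** A bounded, real, $\Lambda$-Lipschitz function of that hat matrix coincides on (1) with a $K\Lambda/\sqrt n$-Lipschitz function of $X$ having the same bound.

### B. From the outlier spectrum to the hat matrix

Put $u=\lambda/(\lambda+\beta)\in[0,1]$. Definition 1 fixes the first $p$ moments of $u$.

**Lemma 1.** If the outlier spectrum converges to $\nu$, then $\frac1n\mathbb E\operatorname{tr}P_{\mathcal{OO}}^j$ has a limit $M_j(\nu)$.

1. $M_j(\nu)=M_j(\nu_G)$ for all $j\le p$ if and only if $\nu$ is Gaussian to order $p$.
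2. Let $\nu_v$ be an affine family of laws, for $v\in\mathbb R^p$ near $0$, with $\int u^jd\nu_v=\int u^jd\nu_G+v_j$. Then $v\mapsto(M_j(\nu_v))_{j\le p}$ is a local diffeomorphism at $0$.

*Proof.* For $t>0$, let $Q=(XX^\dagger/n+tT)^{-1}$. The theorem of Silverstein and Bai [18] on a sample covariance matrix plus a deterministic matrix allows spectral mass to escape to infinity. By (1) it can be evaluated at the origin. It gives $\frac1n\operatorname{tr}Q\to e$ in probability, where

$$e=\lim\tfrac1n\operatorname{tr}(bI+tT)^{-1},\qquad b=\frac{1-\varepsilon}{1+e}.$$

The Sherman–Morrison formula and concentration of quadratic forms give $n^{-2}\operatorname{tr}XX^\dagger Q\to be$. So $\Psi(t)=\lim\frac1n\operatorname{tr}(tTQ)=c-be$ satisfies

$$\Psi(t)=\psi\Big(\frac{t}{1-\varepsilon-c+\Psi(t)}\Big),\qquad\psi(s)=c_-\!\int\frac{s\lambda}{1+s\lambda}\,d\nu.\tag{2}$$

If $x_i$ are the eigenvalues of $P_{\mathcal{OO}}$, then $\operatorname{tr}(tTQ)=\sum_itx_i/(1-x_i+tx_i)$. By Vitali's theorem the limits $M_j$ exist. The first $p$ Taylor coefficients of $\Psi$ at $1$ are an invertible triangular transform of $M_1,\dots,M_p$. Likewise, those of $\psi$ at $1/\beta$ encode the first $p$ moments of $u$.

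By (2), the diffeomorphism $(t,y)\mapsto(t/(1-\varepsilon-c+y),y)$ maps the graph of $\Psi$ to that of $\psi$. Symmetry gives $M_1(\nu_G)=c\varepsilon$, and $(1,c\varepsilon)$ is sent to $(1/\beta,c\varepsilon)$. Diffeomorphisms preserve the order of contact of curves, which proves the first claim.

For the second, let $s(t)$ be the argument of $\psi$ in (2); it has $s'(1)>0$. Differentiating in $v$ gives

$$\dot\Psi(t)\,\big(1+s\psi'(s)/b\big)=\dot\psi(s(t)).$$

The factor on the left is positive. So the first $p$ Taylor coefficients of $\dot\Psi$ vanish only if those of $\dot\psi$ do, that is, only if $\dot v=0$. ∎

### C. The extremal law

**Lemma 2.** The maximum of $\nu(\{\infty\})$ over laws that are Gaussian to order $p$ is $c_-^{\lfloor p/2\rfloor}c_+^{\lceil p/2\rceil}$.

*Proof.* By Chebyshev–Markov duality [19, Ch. II], the maximal mass at $u=1$ is attained. It equals the minimum of $\int f\,d\nu_G$ over polynomials $f(u)$ of degree at most $p$ with $f\ge0$ on $[0,1]$ and $f(1)=1$.

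These polynomials are the functions $G(\lambda)/(\lambda+\beta)^p$, with $G$ monic of degree $p$ and nonnegative on $[0,\infty)$. Such a $G$ is a sum of squares plus $\lambda$ times a sum of squares. Writing $p=2j+e$ with $e\in\{0,1\}$, we may therefore take $G=\lambda^eF^2$, with $F$ monic of degree $j$.

Substitute $\lambda=c+\varepsilon+2\sqrt{c\varepsilon}\cos\theta$ and $z=\exp(\mathrm i\theta)$, for $0\le\theta\le\pi$. Then

$$d\nu_G=\frac{2c_+}{\pi\lambda}\sin^2\theta\,d\theta,\qquad\lambda=c_+\big|1+\sqrt{c_-/c_+}\,z\big|^2,\qquad\lambda+\beta=\big|1+\sqrt{c\varepsilon}\,z\big|^2.$$

We must thus minimize $c_+^e\int F^2\,\frac2\pi\frac{\sin^2\theta}{|H(z)|^2}\,d\theta$, where

$$H(z)=\big(1+\sqrt{c_-/c_+}\,z\big)^{1-e}\big(1+\sqrt{c\varepsilon}\,z\big)^p.$$

For $c\ne\varepsilon$, $H$ has no zero in the closed unit disc and has degree $2j+1<2j+2$. The Bernstein–Szegő formula [20, Thm. 2.6] then says that the orthonormal polynomial of degree $j$ for this weight is $\Im[z^{j+1}\overline{H(z)}]/\sin\theta$. Its leading coefficient in $\lambda$ is $(c\varepsilon)^{-j/2}$. The minimum is therefore $c_+^e(c\varepsilon)^j$. The case $c=\varepsilon$ follows by continuity. ∎

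### D. Conclusion

*Item 1.* Use the filter of Section IV. On (1) and the events of Theorem 2,

$$\gamma^2I\preceq\hat C\preceq KI+T_S,$$

where $T_S$ is the outlier matrix of $Y_S$. The case $k=0$ shows that $\hat C$ is regular.

Suppose $\mathrm B(\hat C)>\mathrm B_p$. Then, along a subsequence of outcomes in these events, $T_S$ has at least $(\mathrm B_p+\eta_0)N$ eigenvalues tending to infinity, for some $\eta_0>0$. Let $k'=|S\cap\mathcal O|$ and pass to a convergent subsequence. By Theorem 2 and Lemma 2, the number of such eigenvalues is at most

$$\frac{\min(N,k')^{1+\lfloor p/2\rfloor}\max(N,k')^{\lceil p/2\rceil}}{(m+k')^p}+o(n).$$

Both exponents in the numerator are at least $p/2$, and $k'<m$, so the fraction increases with $k'$. At $k'=k$ it equals $\mathrm B_pN+o(n)$, a contradiction.

*Item 2.* Apply Theorem 3 to the extremal law of Lemma 2. Let $\varphi_\tau$ be the fraction of eigenvalues of $S_n^{-1}\hat C$ below $\tau$. It is affine invariant, hence a function of $P$.

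Under $\mathbb P_0$, $\|S_n\|\le5$ with high probability. Regularity therefore gives $\lim_{\tau\to0}\limsup_n\mathbb E_0\varphi_\tau=0$.

Under $\mathbb P_1$, for any fixed $L$, the quadratic form $S_n$ exceeds $L/\tau$ on a subspace of dimension $(\mathrm B_p-o(1))N$. Intersect it with the subspace on which $\hat C\preceq LI$, apply the min-max principle, and let $L\to\infty$. This gives

$$\liminf_n\mathbb E_1\varphi_\tau\ge\mathrm B_p-\mathrm B(\hat C)\quad\text{for every }\tau>0.\tag{3}$$

A small $\tau$ provides the test.

*Item 3.* The moments $\frac1N\operatorname{tr}(S_n^{-1}\hat C)^j=\frac1N\operatorname{tr}(P\Omega)^j$ are polynomials of degree $o(n^{\delta_{p+1}})$ with bounded variance under $\mathbb P_0$. Their means under the two laws therefore differ by $o(1)$. Every limit of the mean spectral law under $\mathbb P_0$ has compact support, so it is also the limit under $\mathbb P_1$ along the same subsequence. It has no atom at zero, and (3) gives $\mathrm B(\hat C)\ge\mathrm B_p$. ∎

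## Appendix B. Proof of Theorem 2

The main task is to show that no pseudo-expectation separates the legitimate samples from one another.

Put $\rho=n/\ell$, so that

$$\rho^{p-2}\le n^2/\log^8n.\tag{4}$$

Let $\zeta=2\xi-1$. We pad $\zeta$ with constant signs, and matrices with zeros, up to dimension $n$. A *word of length $s$* is a product $W=Q_0D_\zeta Q_1\cdots D_\zeta Q_s$ with deterministic $\|Q_t\|\le1$. A similar product with $s$ factors $D_\xi$ is an average of words of length at most $s$.

For polynomials, write $f\preceq g$ if $g-f$ is a sum of squares of bounded degree, modulo $\zeta_i^2=1$. Removing one factor at a time gives

$$\|Wv\|^2\preceq\|v\|^2\tag{5}$$

for every polynomial vector $v$. Unless stated otherwise, pseudo-expectations have degree $8p\ell$. For a family of polynomials, define the seminorm

$$\|(f_i)\|_*=\sup_{\tilde{\mathbb E}}\Big(\frac1n\sum_i\tilde{\mathbb E}|f_i|^2\Big)^{1/2}.$$

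We use Gaussian decoupling in the following form. If $\Phi$ is sesquilinear with values in a seminormed space, and $g,g''$ are independent standard Gaussian vectors, then

$$\mathbb E\|\Phi(g,g)-\mathbb E\Phi(g,g)\|\le2\,\mathbb E\|\Phi(g,g'')\|.\tag{6}$$

This follows from Jensen's inequality and the change of variables $(g\pm g'')/\sqrt2$.

### A. Gaussian polynomials under pseudo-expectations

Let $f_\alpha$ be finitely many $r$-linear forms, with $r\le2p$. For $U\subset[r]$, let $f^U_\alpha$ be the value of $f_\alpha$ with independent uniform sign vectors in the slots of $U$, and $\zeta$ in the other slots. For $J\subset[r]$, set

$$V_J(\zeta)=\sum_{U\subset[r]}\rho^{|U\cap J|}\sum_\alpha\mathbb E_{\rm signs}|f_\alpha^U|^2.$$

**Lemma 3.** Fix $J$ and $D\ge2r\ell$. Suppose that $\tilde{\mathbb E}V_J\le\sigma^2$ and $\tilde{\mathbb E}V_{J^c}\le\sigma^2$ for all pseudo-expectations of degree $D$. For independent standard Gaussians $g_\alpha$, and with the supremum over that same class,

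$$\mathbb E\sup_{\tilde{\mathbb E}}\Big|\tilde{\mathbb E}\sum_\alpha g_\alpha f_\alpha(\zeta,\dots,\zeta)\Big|\le K\sigma\sqrt{\ell\log n}.$$

*Proof.* Let $e_R$ be orthonormal vectors indexed by subsets $R\subset[n]$, and define the unit vectors

$$u_j=\binom nj^{-1/2}\sum_{|R|=j}\Big(\prod_{l\in R}\zeta_l\Big)e_R.$$

For $|R|=\ell-1$, let $E_le_R=n(\ell(n-\ell+1))^{-1/2}e_{R\cup\{l\}}$ if $l\notin R$, and $E_le_R=0$ otherwise. Counting subsets gives $\langle u_\ell,E_lu_{\ell-1}\rangle=\zeta_l$ and

$$\langle E_lu_{\ell-1},E_{l'}u_{\ell-1}\rangle=a_1\zeta_l\zeta_{l'}+a_2\mathbf 1_{l=l'},\qquad\langle E_l^\dagger u_\ell,E_{l'}^\dagger u_\ell\rangle=b_1\zeta_l\zeta_{l'}+b_2\mathbf 1_{l=l'}.$$

The four coefficients are nonnegative, with $a_1\le1$, $a_1+a_2=\rho$ and $b_1+b_2=n/(n-\ell+1)\le2$.

Form a matrix $F_\alpha$ from $f_\alpha$ by replacing coordinate $l$ of slot $t$ with $E_l$ if $t\in J$, and with $E_l^\dagger$ otherwise. Different slots act on different tensor factors. Let $v$ be the tensor product with $u_{\ell-1}$ in the slots of $J$ and $u_\ell$ elsewhere, and let $v'$ be the opposite choice. Then

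$$\langle v',F_\alpha v\rangle=f_\alpha(\zeta,\dots,\zeta),\qquad\sum_\alpha\|F_\alpha v\|^2\preceq2^rV_J,\qquad\sum_\alpha\|F_\alpha^\dagger v'\|^2\preceq2^rV_{J^c}.$$

Set $\Gamma=I+\sigma^{-2}\sum F_\alpha^\dagger F_\alpha$ and $\Gamma'=I+\sigma^{-2}\sum F_\alpha F_\alpha^\dagger$, and let

$$Z=\sum_\alpha g_\alpha\,\Gamma'^{-1/2}F_\alpha\Gamma^{-1/2}.$$

Both $\mathbb EZZ^\dagger$ and $\mathbb EZ^\dagger Z$ have norm at most $\sigma^2$, and the dimensions of $Z$ are at most $n^{r\ell}$. The matrix Gaussian series inequality [21] gives $\mathbb E\|Z\|\le K\sigma\sqrt{\ell\log n}$. Finally, Cauchy–Schwarz for $\tilde{\mathbb E}$ gives

$$\Big|\tilde{\mathbb E}\sum_\alpha g_\alpha f_\alpha\Big|\le\|Z\|\big(\tilde{\mathbb E}\langle v,\Gamma v\rangle\,\tilde{\mathbb E}\langle v',\Gamma'v'\rangle\big)^{1/2}\le(1+2^r)\|Z\|.\qquad∎$$

Below, $g_i,g_i',g_i''$ $(i\le n)$ are independent standard Gaussian vectors in $\mathbb C^n$.

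**Lemma 4.** Let $W$ be a word of length $s<p$, with columns $W_l$. With probability at least $1-1/n$,

$$\sum_{i,l}\tilde{\mathbb E}\big[w_{il}\,|g_i^\dagger W_l|^2\big]\le Kn\rho^s\log n$$

holds for all $\tilde{\mathbb E}$ and all families such that $w_{il}$ and $w_{i0}=1-\sum_{l\ge1}w_{il}$ are sums of squares of degree at most $2p$.

*Proof.* Put $W_0=0$, and cover $[n]$ by $\lceil n/\ell\rceil$ groups of size $\ell$. Fix a group $G$, indices $(l_i)_{i\in G}$ and a unit vector $t\in\mathbb C^G$. Let $z_i=g_i^\dagger W_{l_i}$ and $z_t=\Re\sum_it_iz_i$.

By (5), Lemma 3 applies with $\sigma^2=K\rho^s$. Also, $\sup|\tilde{\mathbb E}z_t|$ is $1$-Lipschitz in $g$. Take a union bound over groups, indices and a $1/2$-net of vectors $t$, which is $e^{O(\ell\log n)}$ choices. With the stated probability,

$$|\tilde{\mathbb E}z_t|\le L:=K\sqrt{\ell\rho^s\log n}$$

for all choices and all pseudo-expectations of degree $2p\ell$.

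Now let $\tilde{\mathbb E}$ have degree $4p\ell$. Apply this bound after reweighting $\tilde{\mathbb E}$ by the squares $z_t^{2j}(L\pm z_t)^2$, for $j<\ell$. Since

$$(L-z)^2(L+z)+(L+z)^2(L-z)=2L(L^2-z^2),$$

we get $\tilde{\mathbb E}z_t^{2j+2}\le L^2\,\tilde{\mathbb E}z_t^{2j}$, and so $\tilde{\mathbb E}z_t^{2\ell}\le L^{2\ell}$. The average of $z_t^{2\ell}$ over the sphere is $\|z\|^{2\ell}$ times a constant at least $(4e)^{-\ell}$. Jensen's inequality for powers of a sum of squares then gives $\tilde{\mathbb E}\|z\|^2\le4eL^2$.

Finally, let $\tilde{\mathbb E}$ have full degree. The products $\prod_{i\in G}w_{il_i}$ are sums of squares, and they add up to one as $(l_i)$ varies. Reweight by each product, apply the last bound, and sum. The group $G$ contributes at most $4eL^2$, and summing over groups finishes the proof. ∎

**Lemma 5.** For a word $W$ of length $s<p$, we have $\mathbb E\|(g_i^\dagger Wg_i'/n)\|_*^2\le K/\log n$.

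*Proof.* Let $y_i=g_i^\dagger Wg_i'/n$ and $y_i''=g_i''^\dagger Wg_i'/n$. The mean over $g$ of $\frac1n\sum|y_i|^2$ is $n^{-3}\sum\|Wg_i'\|^2$, which contributes at most $1/n$. By (6), it remains to bound $\mathbb E\sup|\tilde{\mathbb E}\frac1n\sum_iy_i\overline{y_i''}|$.

Given $g'$ and $g''$, this is a Gaussian series with the $2s$-linear coefficients

$$f_{ib}=n^{-2}(Wg_i')_b\,\overline{y_i''}.$$

We may assume that $\|g_i'\|^2,\|g_i''\|^2\le2n$ for all $i$. We may also assume Lemma 4 for $g''$ and all prefixes of $W$, and for $g'$ and all prefixes of $W^\dagger$. The complementary event contributes $O(n^{-1/2})$, by (5) and Cauchy–Schwarz.

Let $s_+=\lceil s/2\rceil$ and $s_-=\lfloor s/2\rfloor$. Let $J$ consist of the first $s_-$ slots of the first factor and the first $s_+$ slots of the second. Applying (5) to the first factor gives

$$V_J\preceq Kn^{-3}\rho^{s_-}\sum_{U\subset[s]}\rho^{|U\cap[s_+]|}\sum_i\mathbb E_{\rm signs}|y_i''^{\,U}|^2.$$

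If $U\cap[s_+]$ is empty, the inner sum is $\preceq4n$. Otherwise let $j+1=\min U$, and let $W'$ be the prefix of length $j$. Averaging over the signs in slot $j+1$ gives

$$\mathbb E_{\rm signs}|y_i''^{\,U}|^2=\frac2n\sum_l|g_i''^\dagger W'_l|^2\,w_{il}.$$

Here $2nw_{il}$ is the mean square of coordinate $l$ of the remaining suffix applied to $g_i'$. By (5), these weights are allowed in Lemma 4. The inner sum thus has pseudo-expectation at most $K\rho^j\log n$, while $|U\cap[s_+]|\le s_+-j$.

The same argument, read from the right end of $W$, applies to $J^c$. So Lemma 3 holds with

$$\sigma^2=Kn^{-3}\big(\rho^s\log n+n\rho^{s_+}\big).$$

Since $s\le p-1$ and $s_+\le p/2$, inequality (4) gives

$$\sigma^2\ell\log n\le K\log^2n\Big(\frac{\rho^{p-2}}{n^2}+\frac{\rho^{(p-2)/2}}n\Big)\le\frac K{\log^2n}.\qquad∎$$

### B. The legitimate samples form one cluster

For a large set $S$, let $\mathcal I'=S\cap\mathcal I$, and let $\bar h_j$ be the mean of $h_{i,j}$ over $\mathcal I'$. Put $\Sigma_i(t)=\sum_jh_{i,j}t^j$. Splitting paths at their visits to $i$ gives the identity of power series

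$$\big[P(I-tD_\xi P)^{-1}\big]_{ii}=\frac{\Sigma_i}{1-t\xi_i\Sigma_i}.\tag{7}$$

**Lemma 6.** With probability tending to one, for all large $S$ and all $j<p$,

$$\|(h_{i,j}-\bar h_j)_{i\in\mathcal I'}\|_*\le K/\sqrt{\log n}.$$

*Proof.* We first bound the expectation for a fixed $S$. Let $B\subset\mathcal I'$ contain each index independently with probability $\tau$. Let $h_i^B=h_{i,j}(\xi\mathbf 1_{B^c})$, and let $\bar h^B$ be the mean of these over $i\in B$, or zero if $B$ is empty.

The expression $\mathbb E_B[h_i^B\mid i\in B]$ is a polynomial in $\tau$ of degree at most $j$, whose value at $\tau=0$ is $h_{i,j}$. By interpolation, it suffices to treat $j+1$ fixed values $\tau\in[1/2,3/4]$. For these, the expression equals

$$\tau^{-1}\mathbb E_B[\mathbf 1_{i\in B}(h_i^B-\bar h^B)]+\tau^{-1}\mathbb E_B[(\mathbf 1_{i\in B}-\tau)\bar h^B]+\mathbb E_B\bar h^B.$$

The last term does not depend on $i$. The middle term has seminorm $O(n^{-1/2})$, by Bessel's inequality and (5). For the first term, we may fix $B$ with $n'=|B|\ge n/8$, since smaller sets have exponentially small probability.

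The law of $P$ is invariant under unitary conjugation on the coordinates in $B$. So $(h_i^B-\bar h^B)_{i\in B}$ has the law of $(u_i^\dagger M^0u_i)$. Here the $u_i$ are the columns of an independent Haar unitary matrix, and $M^0$ is the traceless part of

$$M=[P(D_{\xi\mathbf 1_{B^c}}P)^j]_{BB}.$$

By polar decomposition, independent standard Gaussian vectors can be written $g_i=Hu_i$, with $H$ independent and unitarily invariant. Schur's lemma gives

$$\mathbb E_H[g_i^\dagger M^0g_i]=\frac{\mathbb E[(\operatorname{tr}H)^2-\operatorname{tr}H^2/n']}{n'^2-1}\;u_i^\dagger M^0u_i,$$

and the scalar factor is of order $n$. Jensen's inequality and (6) bound the expected seminorm by $K\,\mathbb E\|(g_i^\dagger M^0g_i'/n)\|_*$. Replacing $M^0$ by $M$ costs $O(n^{-1/2})$. Lemma 5, applied conditionally on $P$, now gives $K/\sqrt{\log n}$.

For uniformity, (7) shows that $h_{i,j}$ is a fixed polynomial in $\xi_i$ and the entries $[P(D_\xi P)^l]_{ii}$, $l\le j$. By (5) and telescoping, the seminorm in the lemma is bounded and $K/\sqrt n$-Lipschitz in $P$. By (L), the probability that (1) holds and the seminorm exceeds its mean by $K/\sqrt n$ is at most $4^{-n}$. A union bound over $S$ concludes. ∎

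The same union bound shows that, for all large $S$ and all $j\le p$,

$$\tfrac1n\big|\operatorname{tr}P_{RR}^j-\mathbb E\operatorname{tr}P_{RR}^j\big|\le K/\sqrt n,\qquad R=S\cap\mathcal O.\tag{8}$$

From now on we work on the event that (1), (8) and the conclusion of Lemma 6 hold.

### C. Analysis of the filter

Consider a round that starts from a large set. The distance of Section IV is Euclidean and bounded. Let $r_i$ be the distance from sample $i$ to the mean of the legitimate samples.

By Lemma 6, all but $Kn/\sqrt{\log n}$ legitimate samples have $r_i\le\log^{-1/4}n$. These form a strict majority of $S$. So the median attached to any sample $i$ is within $\log^{-1/4}n$ of $r_i$, and the round deletes at most $Kn/\sqrt{\log n}$ legitimate samples.

If the round does not stop, then $\sum_ir_i^2\ge\eta n/4$. At least $\eta n/K$ samples then have $r_i>2\eta$, and they are deleted. There are thus at most $K/\eta$ rounds, and $o(n)$ legitimate samples are lost in total. In particular $S$ stays large, which proves the first claim.

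At termination, evaluation at $\xi=\mathbf 1_R$, with $R=S\cap\mathcal O$, is a feasible pseudo-expectation. Hence, for each $j<p$, the bounded numbers $h_{i,j}(\mathbf 1_R)$ have empirical variance $o(1)$ over $i\in S$. Let $\Sigma(t)$ be the series of their means, and let $c'=N/|S|$ and $\varepsilon'=|R|/|S|$. Put

$$\Theta(t)=\frac1{|S|}\sum_{j\ge1}t^j\operatorname{tr}P_{RR}^j.$$

Sum (7) over $R$, and then over $S$, using $P^2=P$. Up to $o(1)$ in each coefficient,

$$\Theta=\frac{\varepsilon't\Sigma}{1-t\Sigma}\pmod{t^{p+1}},\qquad c'+\Theta=(1-\varepsilon')\Sigma+\frac{\varepsilon'\Sigma}{1-t\Sigma}\pmod{t^p}.$$

These equations recursively determine the coefficients of $t,\dots,t^p$ in $\Theta$ as polynomials in $(c',\varepsilon')$.

By Lemma 6, the same equations hold for outlier-free data and a fixed set $R$. The values they determine are therefore the $M_j(\nu_G)$ for the limiting ratios. Inequality (8) and Lemma 1 prove the second claim. ∎

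## Appendix C. Proof of Theorem 3

### A. Construction

Let $x_1,\dots,x_q$ be the $q$ largest eigenvalues of $P_{\mathcal{OO}}$. For a fixed set $\mathcal O$ and under $\mathbb P_0$, they form the Jacobi unitary ensemble with weight $x^a(1-x)^b$ on $[0,1]$, where $a=|N-k|$ and $b=n-N-k$.

Let $\pi_j$ be the orthonormal polynomials of this weight, and let $\mathcal J$ be their Jacobi matrix. Its squared off-diagonal entries are

$$\frac{j(j+a)(j+b)(j+a+b)}{(2j+a+b)^2\,((2j+a+b)^2-1)}.$$

They are bounded below for $j\ge q/2$. In that range, consecutive leading coefficients have ratio at most $K$. The recurrence and interlacing of zeros give

$$|\pi_{j+1}(z)/\pi_j(z)|\le K|z|\qquad(|z|\ge2).\tag{9}$$

Let $z_1,\dots,z_q$ be the zeros of $\pi_q$. They are the eigenvalues of the $q\times q$ truncation of $\mathcal J$, while $\mathbb E_0\sum_ix_i^j=\sum_{i<q}(\mathcal J^j)_{ii}$. The two power sums differ by $O(1)$, so $\frac1n\sum_iz_i^j\to M_j(\nu_G)$.

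We choose $A_n$ so that

$$\mathbb E_1\sum_ix_i^j=\sum_iz_i^j,\qquad j=1,\dots,p.\tag{10}$$

To do so, take polynomials $\phi_l(u)$ with $\int u^j\phi_l\,d\nu_G=\mathbf 1_{j=l}$ for $0\le j\le p$. For fixed $\theta\in(0,1)$ and small $v$, consider the probability law

$$\nu_v=(1-\theta)\nu+\Big(\theta+\sum_{l=1}^pv_l\phi_l\Big)\nu_G.$$

In the variable $u$, let the $i$-th outlier eigenvalue be the average of the quantile function of $\nu_v$ over $[(i-1)/q,i/q]$, capped at $1-1/n$.

The map $v\mapsto(\frac1n\mathbb E_1\sum_ix_i^j)_{j\le p}$ is continuous. By Lemma 1 it converges, uniformly near $0$, to a local diffeomorphism with value $(M_j(\nu_G))_{j\le p}$ at $0$. Brouwer's theorem gives $v_n\to0$ solving (10) for all large $n$. Letting $\theta\to0$ slowly makes the outlier spectrum converge to $\nu$. The bounds below do not depend on $\theta$.

### B. Harmonic expansion

We use the following facts on complex Grassmannians [22].

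- The $L^2$ space of rank-$N$ projections is a multiplicity-free sum of irreducible $U(n)$-modules $\mathcal V_\mu$, of highest weights $(\mu_1,\mu_2,\dots,-\mu_2,-\mu_1)$, indexed by partitions $\mu$.
- Polynomials of degree at most $D$ span the summands with $|\mu|\le D$.
- A summand contains a nonzero vector fixed by the stabilizer $U(k)\times U(m)$ of $\mathcal O$ exactly when $\mu$ has at most $q$ parts. Up to a scalar, that vector is the unit vector

$$J_\mu^{\mathcal O}(P)=J_\mu(x)=\frac{\det[\pi_{\mu_i+q-i}(x_j)]}{\det[\pi_{q-i}(x_j)]}.$$

Given $\mathcal O$, the law of $P$ under $\mathbb P_1$ is invariant under this stabilizer, and the law of $x$ does not depend on $\mathcal O$. Therefore

$$\mathrm{Adv}_D^2=\sum_{1\le|\mu|\le D}\big(\mathbb E_1J_\mu(x)\big)^2\,w_\mu,\qquad w_\mu=\big\|\mathbb E_{\mathcal O}J_\mu^{\mathcal O}\big\|^2.\tag{11}$$

We bound both factors for $d=|\mu|\le n^{\delta_{p+1}}$.

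**Lemma 7.** $w_\mu\le K^d(d/n)^{d/2}$.

*Proof.* Let $\varrho_\mu$ be the Schur representation of $n\times n$ matrices, with character $s_\mu$. Let $f^\mu$ be the dimension of the corresponding symmetric group module. Let $\mathcal Q$ be the orthogonal projection of the endomorphism space of $\varrho_\mu$ onto its unique copy of $\mathcal V_\mu$. Write $\Pi_{\mathcal O}$ for the coordinate projection, and $Z_{\mathcal O}=\Pi_{\mathcal O}-(k/n)I$.

An equivariant polynomial map of degree less than $d$ has no component in $\mathcal V_\mu$. Hence $\mathcal Q\varrho_\mu(Z_{\mathcal O})=\mathcal Q\varrho_\mu(\Pi_{\mathcal O})$. This vector is fixed by the stabilizer; call its norm $\alpha$. With $\mathcal O'$ an independent copy of $\mathcal O$,

$$\alpha^2w_\mu\le\|\mathbb E\varrho_\mu(Z_{\mathcal O})\|_F^2=\mathbb E\,s_\mu(Z_{\mathcal O}Z_{\mathcal O'}).\tag{12}$$

The first power sum of $Z_{\mathcal O}Z_{\mathcal O'}$ is $\omega=|\mathcal O\cap\mathcal O'|-k^2/n$, and the others have modulus at most $n$. Expand $s_\mu$ in power sums, and bound each character value by $f^\mu$. For $0<t\le1/2$, this gives

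$$|s_\mu|\le f^\mu\,t^{-d}\exp(t|\omega|+nt^2).$$

Hoeffding's bound gives $\mathbb Ee^{t|\omega|}\le2e^{nt^2/8}$. Choosing $t=\sqrt{d/n}$, the right side of (12) is at most $f^\mu K^d(n/d)^{d/2}$.

To bound $\alpha$, consider the function $\Pi\mapsto s_\mu(\Pi\Pi_{\mathcal O})$ on rank-$k$ projections. Its component in $\mathcal V_\mu$ takes the value $\alpha^2$ at $\Pi_{\mathcal O}$. By the determinant formula with $N=k$, this component is $J_\mu/L_\mu$, where $L_\mu\le K^d$ is a product of $d$ ratios of consecutive leading coefficients. A unit zonal function has modulus $\sqrt{\dim\mathcal V_\mu}$ at its pole. So $\alpha^2\ge K^{-d}\sqrt{\dim\mathcal V_\mu}$.

Restriction to $U(\lfloor n/2\rfloor)\times U(\lceil n/2\rceil)$ and the hook content formula give

$$\sqrt{\dim\mathcal V_\mu}\ge s_\mu(1^{\lfloor n/2\rfloor})\ge f^\mu\,(n/4)^d/d!.$$

Substituting in (12), the factors $f^\mu$ cancel and the lemma follows. ∎

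**Lemma 8.** $\mathbb E_1|J_\mu(x)|\le K^d(n/\sqrt d)^{d/(p+1)}$.

*Proof.* Let $F$ be the polynomial with zeros $x_i$ and the same leading coefficient as $\pi_q$. Put $\Delta_j=\sum_ix_i^j-\sum_iz_i^j$. For $|z|\ge R\ge2$,

$$\big|\log|F(z)/\pi_q(z)|\big|\le\mathcal E:=\sum_{j\ge1}\frac{|\Delta_j|}{jR^j}.$$

Write the remainder of $\pi_{q+s}$ modulo $F$ as $G_s=\sum_{t\ge0}r_{st}\,\pi_{q-1-t}$. For $|z|=2R$,

$$\frac{G_s(z)}{F(z)}=\frac1{2\pi\mathrm i}\oint_{|w|=R}\frac{\pi_{q+s}(w)}{F(w)(z-w)}\,dw.$$

With $j=q-1-t$, and $d\varpi$ the Jacobi weight, orthogonality gives

$$r_{st}=\frac1{2\pi\mathrm i}\oint_{|z|=2R}\frac{G_s(z)}{\pi_j(z)}\int\frac{\pi_j(y)^2}{z-y}\,d\varpi(y)\,dz.$$

Together with (9), these identities yield $|r_{st}|\le(KR)^{s+t+1}e^{2\mathcal E}$ for $s,t<d$.

In the numerator of $J_\mu$, replace each polynomial by its remainder modulo $F$; this does not change its values at the $x_j$. In the basis $\pi_0,\dots,\pi_{q-1}$, the rows of degree less than $q$ are unit vectors. Removing them leaves

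$$J_\mu(x)=\pm\det[r_{s_it_j}]_{i,j\le\kappa},$$

where $(s_i\,|\,t_i)_{i\le\kappa}$ are the Frobenius coordinates of $\mu$. Here $\kappa\le\sqrt d$ and $\sum_i(s_i+t_i+1)=d$. Since $\kappa!\le2^d$,

$$|J_\mu(x)|\le(KR)^d\exp(2\sqrt d\,\mathcal E).\tag{13}$$

Choose $R=(n/\sqrt d)^{1/(p+1)}$. As $|\Delta_j|\le n$, we have $\mathcal E\le\sqrt d+\sum_{j\le p}|\Delta_j|$. By (10) and (L), each $\Delta_j$ with $j\le p$ coincides on (1) with a $K$-Lipschitz function of $X$ whose mean is $o(1)$. Gaussian concentration bounds the expectation of the exponential in (13), on that event, by $K^d$.

Outside (1), use (13) with $R=n$. That event contributes at most $e^{-\gamma n}(Kn)^d\le1$. ∎

### C. Conclusion

There are at most $2^d$ partitions of $d$. Lemmas 7 and 8 turn (11) into

$$\mathrm{Adv}_D^2\le\sum_{d=1}^D\left[K\Big(\frac{n^2}d\Big)^{\frac1{p+1}}\Big(\frac dn\Big)^{\frac12}\right]^d=\sum_{d=1}^D\left[K\Big(\frac d{n^{\delta_{p+1}}}\Big)^{\frac12-\frac1{p+1}}\right]^d.$$

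This tends to zero when $D=o(n^{\delta_{p+1}})$. ∎
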